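# A penalty proof of strong duality for copositive formulations of mixed-binary quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copositive programming turns a mixed-binary quadratic program (MBQP) into a convex problem whose one hard constraint can be handed to an Ising solver. The hybrid algorithms of Brown, Bernal Neira, Venturelli and Pavone take this route. They rest on the theorem that Burer's completely positive program has no duality gap when the MBQP has a nonempty, bounded feasible region. The short proofs of this theorem in the literature leave the existence of multipliers to general conic duality theory. In this paper, we give a direct proof: we penalize the squared constraint violations and observe that the gradient at a minimizer is a dual solution. The proof invokes no duality or separation theorem, and it does not use Burer's theorem. Under Burer's usual assumption on the binary variables, even convexity can be dropped. Two uses of a short compactness lemma then show that the MBQP and both conic programs have the same value.

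## 1 Introduction

Many hard optimization problems can be written as linear programs over the completely positive cone. The best-known result of this kind is Burer's reformulation of mixed-binary quadratic programs [1]. Its dual, a program over the copositive cone, suits cutting-plane methods because testing copositivity is itself a quadratic minimization problem. Brown, Bernal Neira, Venturelli and Pavone [2] use this to divide the work between a classical computer and an Ising solver.

Solving the dual is justified only if there is no duality gap. The main theorem of [2] says that there is none when the MBQP has a nonempty, bounded feasible region. The usual way to prove this is to verify a constraint qualification and appeal to a general duality theorem. The verification is short, but the step that produces the multipliers takes place inside the cited theorem.

**Contributions.** Our aim is a proof that is short with that step included.

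1. We prove the strong duality theorem of [2] under exactly its stated hypotheses (Theorem 3.2). The multipliers come from one gradient evaluation.
2. Under Burer's key assumption, on which the earlier proofs described below rely, we give an independent proof that uses only the compactness of a sphere (Theorem 3.3). It also yields Burer's equality of optimal values for bounded problems.

The conclusions are known and the penalty technique is classical. What we contribute is the argument, which shows that this technique suffices by itself.

### 1.1 Related Work

The proof in [2] passes to a homogenized primal–dual pair and uses Burer's theorem to show that the primal optimal set is nonempty and bounded. It then applies a theorem of Kim and Kojima [3, Theorem 1.1] and transfers the multipliers back to the original pair. The result of [3] depends in turn on the standard conic duality theorem, a separation argument and the calculus of relative interiors.

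A second approach exhibits a Slater point of the dual. Mittal, Gokalp and Hanasusanto [4, Theorem 2] construct one from a copositive Schur complement. Sufficient conditions for a zero gap in related formulations appear in [5]. The shortest earlier proof that we know of is due to Cifuentes, Dey and Xu [6, Theorem 3(a)], who add a large multiple of a strictly copositive combination of constraint matrices to the objective. Both [4] and [6, Theorem 3(a)] finish by citing conic duality.

A third approach compares the dual directly with the MBQP. Chieu, Jeyakumar and Li [7, Theorem 3.1] combine Burer's decomposition with a closedness argument and strong separation. Cifuentes, Dey and Xu [6, Theorem 3(b)] build nearly optimal dual solutions from essentially the penalty terms in our Theorem 3.3, and they note that this reproves Burer's theorem. Both results cover some unbounded problems, and the second gives explicit weights. Both proofs are considerably longer than ours, and the second needs a separate stability theorem for perturbed MBQPs.

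Our tools come from the following sources.

- Lemma 3.1 is the compactness argument behind the lemma of Finsler [8] and Debreu [9].
- Reading multipliers off the gradient of a quadratic penalty is the device in McShane's proof of the multiplier rule [10].
- Arima, Kim and Kojima [11] use a penalty parameter in copositive relaxations, after rewriting the problem so that it has a single quadratic constraint.
- Treating equalities in sequence, each nonnegative where the previous ones hold, appears in the work of Peña, Vera and Zuluaga [12].
- The recession-direction computation that begins each of our proofs is standard; see [1, 7].

**Organization.** Section 2 fixes the notation and the problem. Section 3 states the results and compares the argument with earlier ones, and Section 4 concludes. The Appendix contains the complete proofs of both theorems and two examples.

## 2 Preliminaries

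### 2.1 Notation and Terminology

For symmetric matrices, $\langle M,N\rangle=\operatorname{Tr}(MN)$. We split a vector $z\in\mathbb R^{n+1}$ as $z=(u,s)$, with $u\in\mathbb R^n$ and $s\in\mathbb R$.

The *completely positive* cone $\mathcal C^*$ consists of the finite sums of matrices $zz^\top$ with $z\in\mathbb R^{n+1}_{\ge0}$. The *copositive* cone $\mathcal C$ consists of the symmetric matrices $W$ with $z^\top Wz\ge0$ for all $z\in\mathbb R^{n+1}_{\ge0}$. These definitions give $\langle W,Y\rangle\ge0$ whenever $W\in\mathcal C$ and $Y\in\mathcal C^*$.

We work on the two sets

$$
\mathcal S=\{z\in\mathbb R^{n+1}_{\ge0}:\|z\|_2=1\},\qquad
\mathcal D=\operatorname{conv}\{zz^\top:z\in\mathcal S\}=\{Y\in\mathcal C^*:\operatorname{Tr}Y=1\}.
$$

Both are compact. For $\mathcal D$, this holds because the convex hull of a compact subset of a finite-dimensional space is compact [13, Theorem 17.2]. This is the only result that our proofs cite.

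### 2.2 Problem Setting

Let $Q$ be a symmetric $n\times n$ matrix, let $A$ have rows $a_1^\top,\dots,a_m^\top$, and let $B\subseteq\{1,\dots,n\}$. The problem of interest is

$$
\min\ \bigl\{x^\top Qx+2c^\top x\ :\ Ax=b,\ \ x\ge0,\ \ x_j\in\{0,1\}\ \ (j\in B)\bigr\}. \tag{MBQP}
$$

Burer's *key assumption* is

$$
x\ge0,\ Ax=b\quad\Longrightarrow\quad x_j\le1\ \text{ for all } j\in B. \tag{KA}
$$

It can be arranged by adding slack variables, although this changes the conic programs below. The theorem in [2] is stated without (KA), so we assume it only where we say so.

## 3 Proposed Methodology

We first write the two conic programs in a common notation. We then prove the penalty lemma and state the two theorems that follow from it.

### 3.1 The completely positive and copositive programs

Burer's completely positive program is

$$
\begin{aligned}
\min\quad&\langle Q,X\rangle+2c^\top x\\
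\text{s.t.}\quad&a_i^\top x=b_i,\quad a_i^\top Xa_i=b_i^2\quad(i=1,\dots,m),\\
&x_j-X_{jj}=0\quad(j\in B),\\
&Y=\begin{pmatrix}X&x\\x^\top&1\end{pmatrix}\in\mathcal C^*.
\end{aligned}\tag{CPP}
$$

Its dual is

$$
\sup\ \Bigl\{\gamma+\sum_i\bigl(\mu_i^{\rm lin}b_i+\mu_i^{\rm quad}b_i^2\bigr)\ :\ M(\mu,\lambda,\gamma)\in\mathcal C\Bigr\}, \tag{COP}
$$

where $M(\mu,\lambda,\gamma)$ is the symmetric matrix of the quadratic form

$$
u^\top Qu+2s\,c^\top u-\sum_i\Bigl(\mu_i^{\rm lin}\,s\,a_i^\top u+\mu_i^{\rm quad}(a_i^\top u)^2\Bigr)-\sum_{j\in B}\lambda_j\,u_j(s-u_j)-\gamma s^2 .
$$

Let $C$ and $E$ be the symmetric matrices of the forms $u^\top Qu+2s\,c^\top u$ and $s^2$. Let $G_1,\dots,G_N$ be those of the *constraint forms*

$$
s\,a_i^\top u-b_is^2,\qquad (a_i^\top u)^2-b_i^2s^2,\qquad u_j(s-u_j)\qquad(i=1,\dots,m,\ j\in B). \tag{1}
$$

Put $y=(\mu^{\rm lin},\mu^{\rm quad},\lambda)$, and use the dual objective value $\ell$ as a variable in place of $\gamma$. The two programs become

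$$
\begin{aligned}
\text{(CPP)}\qquad&\min\ \{\langle C,Y\rangle: Y\in\mathcal C^*,\ \langle E,Y\rangle=1,\ \langle G_k,Y\rangle=0\text{ for all }k\},\\
\text{(COP)}\qquad&\sup\ \{\ell: C-\ell E-\textstyle\sum_k y_kG_k\in\mathcal C\}.
\end{aligned}
$$

Every feasible pair satisfies weak duality:

$$
\langle C,Y\rangle-\ell=\Bigl\langle C-\ell E-\sum_ky_kG_k,\ Y\Bigr\rangle\ge0. \tag{2}
$$

If $x$ is feasible for (MBQP), the forms (1) vanish at $z=(x,1)$. Hence $zz^\top$ is feasible for (CPP), with the same objective value as $x$.

### 3.2 Duality from penalties

**Lemma 3.1 (Penalty).** *Let $f$ and $g$ be continuous functions on a compact set $\Omega$. Suppose that $g\ge0$ on $\Omega$ and that $f>0$ wherever $g=0$. Then $f+tg>0$ on $\Omega$ for some $t>0$.*

*Proof.* The sets $\{f+tg>0\}$, for $t=1,2,\dots$, are open in $\Omega$ and increase with $t$. They cover $\Omega$, since at each point either $g>0$ or $f>0$. By compactness, one of them equals $\Omega$. ∎

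**Theorem 3.2 (Strong Duality).** *Suppose that the feasible region of (MBQP) is nonempty and bounded. Then (CPP) attains its minimum $p$, and every $\ell<p$ is the objective value of a feasible solution of (COP). Consequently,*

$$\min\text{(CPP)}=\sup\text{(COP)}.$$

*Proof Sketch.* Boundedness makes $\langle C-\ell E,Y\rangle$ positive on the part of $\mathcal D$ where every $\langle G_k,Y\rangle$ vanishes. By Lemma 3.1, adding $t\sum_k\langle G_k,Y\rangle^2$ makes it positive on all of $\mathcal D$. The gradient of this sum at a minimizer is the required copositive matrix. Appendix 5.1 gives the details. ∎

The dual value is written as a maximum in [2], but the appendix of that paper explains that it need not be attained. It is therefore the supremum above; see also [6, Theorem 3(d)] and Appendix 5.3.

Under (KA), the penalty can be applied to vectors instead of matrices, and no gradient is needed.

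**Theorem 3.3 (Exactness).** *Suppose in addition that (KA) holds. For every $\ell<\min\text{(MBQP)}$ there are $\alpha,\beta>0$ such that*

$$
u^\top Qu+2s\,c^\top u-\ell s^2+\alpha\sum_{j\in B}u_j(s-u_j)+\beta\|Au-sb\|_2^2>0\quad\text{for all }(u,s)\in\mathcal S. \tag{3}
$$

*Consequently, $\min\text{(MBQP)}=\min\text{(CPP)}=\sup\text{(COP)}$.*

*Proof Sketch.* On the part of $\mathcal S$ where $Au=sb$, the sum over $B$ is nonnegative, and Lemma 3.1 supplies $\alpha$. A second use of the lemma, on all of $\mathcal S$, supplies $\beta$. Appendix 5.2 gives the details. ∎

### 3.3 Discussion

**Comparison with the Slater argument.** Written out in full, the proof of [6, Theorem 3(a)] has five ingredients:

1. a recession-direction argument, showing that $s^2+\|Au\|_2^2$ is positive on $\mathcal S$;
2. a compactness argument, showing that a large multiple of this form dominates the objective;
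3. the fact that forms positive on $\mathcal S$ lie in the interior of $\mathcal C$;
4. the fact that the dual cone of $\mathcal C$ is the completely positive cone, which requires closedness of the latter and the bipolar theorem;
5. the conic duality theorem.

The proof of Theorem 3.2 keeps a version of the first two ingredients. It replaces the other three by the compactness of $\mathcal D$ and one derivative. In the setting of [6], where (KA) is assumed, the proof of Theorem 3.3 needs only the first two. It also reaches the value of (MBQP), for which the Slater argument needs Burer's theorem as a sixth ingredient.

**The key assumption.** Without (KA), the value of (CPP) can lie strictly below that of (MBQP), as Appendix 5.3 shows. Burer's theorem is then unavailable, but Theorem 3.2 still applies. The Slater argument can also be extended to this case, by adding $\sum_{j\in B}(u_j-s/2)^2$ to the form in its first step.

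**The homogenized pair.** Brown et al. also prove strong duality when the first two families in (1) are replaced by $(a_i^\top u-b_is)^2$. The proof in Appendix 5.1 uses only two properties of the constraint forms. They vanish at $(x,1)$ for feasible $x$, and at $s=0$ they include $(a_i^\top u)^2$ and $-u_j^2$. The homogenized forms have both properties, so the same proof covers that pair.

## 4 Conclusions

Strong duality for the copositive formulation of a bounded MBQP follows from a penalty argument on a compact set. In general, the multipliers are the scaled constraint violations at a minimizer of the penalized problem. Under Burer's key assumption, two weights suffice: one for the binary constraints and one for the linear constraints.

The argument gives no bound on these weights. Such bounds matter for the cutting-plane method of [2], which starts from a bounded search region. For that purpose, the longer construction in [6] remains the appropriate tool.

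## 5 Appendix

In both proofs, $\bar x$ is a fixed feasible point of (MBQP). Neither proof depends on the other.

### 5.1 Proof of strong duality

*Proof of Theorem 3.2.* Put $g(Y)=\sum_k\langle G_k,Y\rangle^2$ and $\mathcal D_0=\{Y\in\mathcal D:g(Y)=0\}$.

We claim that $\langle E,Y\rangle>0$ on $\mathcal D_0$. Otherwise, some $Y\in\mathcal D_0$ is a sum of matrices $z^{(r)}(z^{(r)})^\top$ with $z^{(r)}=(u^{(r)},0)\ge0$. The second and third families in (1) then give

$$
\sum_r\bigl(a_i^\top u^{(r)}\bigr)^2=0\quad(i=1,\dots,m),\qquad\sum_r\bigl(u^{(r)}_j\bigr)^2=0\quad(j\in B).
$$

So $\bar x+\tau u^{(r)}$ is feasible for (MBQP) for every $\tau\ge0$. Boundedness forces every $u^{(r)}$ to be zero, which contradicts $\operatorname{Tr}Y=1$.

The feasible region of (CPP) is therefore the image of the compact set $\mathcal D_0$ under the continuous map $Y\mapsto Y/\langle E,Y\rangle$. It is nonempty because (MBQP) is feasible. Hence the minimum $p$ is attained.

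Fix $\ell<p$ and put $f(Y)=\langle C-\ell E,Y\rangle$. On $\mathcal D_0$ we have $f(Y)\ge(p-\ell)\langle E,Y\rangle>0$. Lemma 3.1 gives $t>0$ with $f+tg>0$ on $\mathcal D$. Let $Y^*$ minimize $f+tg$ over $\mathcal D$. The gradient of $f+tg$ at $Y^*$ is

$$
W=C-\ell E+2t\sum_k\langle G_k,Y^*\rangle\,G_k .
$$

For $z\in\mathcal S$, the segment from $Y^*$ to $zz^\top$ lies in $\mathcal D$, so the directional derivative $\langle W,zz^\top-Y^*\rangle$ is nonnegative. Thus

$$
z^\top Wz\ \ge\ \langle W,Y^*\rangle\ =\ f(Y^*)+2t\,g(Y^*)\ \ge\ f(Y^*)+t\,g(Y^*)\ >\ 0 .
$$

So $W$ is copositive, and $y_k=-2t\langle G_k,Y^*\rangle$ gives a feasible solution of (COP) with value $\ell$. Together with (2), this shows that $\sup\text{(COP)}=p$. ∎

### 5.2 Proof of exactness

*Proof of Theorem 3.3.* The feasible region of (MBQP) is nonempty, closed and bounded, so its minimum $v$ is attained. Fix $\ell<v$. For $z=(u,s)$, put

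$$
f(z)=z^\top(C-\ell E)z,\qquad g(z)=\sum_{j\in B}u_j(s-u_j),\qquad h(z)=\|Au-sb\|_2^2 ,
$$

and let $\mathcal S_0$ be the compact set $\{z\in\mathcal S:h(z)=0\}$.

Suppose that $(u,0)\in\mathcal S_0$. Then $\bar x+\tau u$ is a nonnegative solution of $Ax=b$ for every $\tau\ge0$, so (KA) forces $u_j=0$ for $j\in B$. The whole ray is then feasible for (MBQP). Since $\|u\|_2=1$, this contradicts boundedness.

Every $z\in\mathcal S_0$ therefore has the form $s\,(x,1)$ with $s>0$, $x\ge0$ and $Ax=b$. By (KA), each term of $g(z)=s^2\sum_{j\in B}x_j(1-x_j)$ is nonnegative. If $g(z)=0$, then $x$ is feasible for (MBQP), and so $f(z)\ge s^2(v-\ell)>0$.

Lemma 3.1 on $\mathcal S_0$ gives $\alpha>0$ with $f+\alpha g>0$ on $\mathcal S_0$. Lemma 3.1 on $\mathcal S$, applied to $f+\alpha g$ and $h$, gives $\beta>0$ with $f+\alpha g+\beta h>0$ on $\mathcal S$. This is (3).

The left side of (3) is the quadratic form of $M(\mu,\lambda,\gamma)$ for

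$$
\mu_i^{\rm lin}=2\beta b_i,\qquad\mu_i^{\rm quad}=-\beta,\qquad\lambda_j=-\alpha,\qquad\gamma=\ell-\beta\|b\|_2^2 .
$$

These multipliers are thus feasible for (COP), and their objective value is $\ell$. Letting $\ell\uparrow v$ and using (2), we get $v\le\sup\text{(COP)}\le\inf\text{(CPP)}$. An optimal point of (MBQP) lifts to a feasible point of (CPP) with value $v$. So equality holds throughout, and the infimum is attained. ∎

### 5.3 Illustrative examples

**Strong duality without exactness.** Minimize $x_1x_2-x_1-x_2$ over $\{0,1\}^2$, with no linear constraints. The optimal value is $-1$, and (KA) fails. Let

$$
Y=\tfrac34\,zz^\top+\tfrac14\,ww^\top,\qquad z=(1,\tfrac12,1),\quad w=(0,\tfrac32,1).
$$

This matrix has $x_j=X_{jj}=\frac34$ for $j=1,2$ and $X_{12}=\frac38$. It is therefore feasible for (CPP), with value $-\frac98$.

In (COP), the choice $\lambda_1=\lambda_2=\frac12$ and $\gamma=-\frac98$ gives the nonnegative form $\frac12(u_1+u_2-\frac32s)^2$. Both conic programs thus have value $-\frac98$, which is below the value of the MBQP.

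**An unattained supremum.** Take $B=\emptyset$ and minimize $x_1x_3-x_1$ subject to $x_1+x_2=1$, $x_3=1$ and $x\ge0$. The objective vanishes on the bounded feasible region, so $\sup\text{(COP)}=0$ by Theorem 3.3.

Suppose that some feasible solution of (COP) has $\ell=0$. Evaluate its quadratic form at $z=(\theta,1-\theta,\rho,1)$, where $\theta\in[0,1]$ and $\rho\ge0$. The two forms in (1) that belong to the first constraint vanish there, which leaves

$$
\theta(\rho-1)-\mu_2^{\rm lin}(\rho-1)-\mu_2^{\rm quad}(\rho^2-1)\ge0 .
$$

Equality holds at $\rho=1$, so the derivative in $\rho$ vanishes at that point. This gives $\theta=\mu_2^{\rm lin}+2\mu_2^{\rm quad}$ for every $\theta\in[0,1]$, which is impossible. The supremum in Theorems 3.2 and 3.3 therefore cannot be replaced by a maximum.
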